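# How Fast Do Sensitivity Bounds Flatten? Observable States and the Worst-Case Rate in Smooth Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for latent-state dynamics bounds a parameter over the stationary Markov transitions within Kullback–Leibler radius $\delta$ of a reference, and raises $\delta$ until the bounds flatten. We ask what determines how fast they flatten. We consider an atomless latent state and a smooth, contracting Bellman equation with $d$ observable states. The parameter and the moments are averages of smooth functions of the current latent state and the continuation values. Their attainable values approach, at rate $e^{-2\delta/d}$, those attainable when agents may have any stationary memory or advance information. The bounds converge at the same rate if the structural parameters are fixed and the moments are interior. The exponent $2/d$ is sharp and does not involve the dimension of the latent state. Even a scalar latent state can be almost this slow. For every $d\ge2$, we give a logit model with smooth payoffs and a Gaussian AR(1) reference in which the lower bound on consumer surplus converges at the exact rate $e^{-2\delta/(d-1)}$. In the same model, the upper bound converges at least as fast as $e^{-\delta/2}$.

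## 1 Introduction

Counterfactuals in dynamic structural models depend on the law of motion assumed for the latent state. Chen (2025) measures this dependence by bounding a scalar parameter over all Markov transitions that preserve the stationary distribution and lie in a Kullback–Leibler (KL) ball. The global sensitivity measure proposed there enlarges the ball until the bounds flatten, and reads the result as a nonparametric bound. To use this measure, one needs to know how large the radius $\delta$ must be.

Optimal transport suggests an answer. For a fixed value function, the problem is an entropic transport problem between two copies of the latent state. With a smooth cost and a $k$-dimensional latent state, the known error estimates correspond to the rate $e^{-2\delta/k}$. Applications usually have $k=1$, so a moderate radius should be enough. However, the value function is not fixed. It solves a Bellman equation under the transition being chosen. Is the latent dimension still the relevant one?

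In this paper, we show that the worst-case rate is set instead by the number $d$ of observable states. We assume an atomless latent state, an integrable reference log-density, and a smooth, contracting Bellman equation. The parameter and the moments must be averages of functions of the current latent state and the continuation values, smooth in the latter. There are three findings.

First, the attainable values of the parameter and the moments come within $O(e^{-2\delta/d})$ of those generated by *all* stationary processes, including processes with long memory or advance information (Theorem 1). The constant is explicit. The bounds inherit the rate if the structural parameters are fixed and the moments are interior.

Second, the exponent is sharp, and a scalar latent state barely improves the worst case (Theorem 2). For each $d\geq 2$ we construct a logit model with smooth payoffs and a scalar Gaussian AR(1) reference. Its lower bound on consumer surplus converges at the exact rate $e^{-2\delta/(d-1)}$. Hence no positive exponent that depends only on the latent dimension is valid for all such models.

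Third, the two ends of the interval can behave differently. In logit models with Lipschitz payoffs on $[0,1]^k$ and no moment conditions, the upper bound on surplus converges at least as fast as $e^{-\delta/(k+1)}$, whatever $d$ is (Proposition 1).

The main difficulty is that nothing makes a nearly optimal value function regular in the latent state. A Markov chain can store information in the fine digits of a scalar. We therefore do not discretize the latent state. We start from an optimal information structure, and show that its continuation values $W$ and its Bellman multipliers $g$ move in opposite directions. Rounding the single vector $W-g\in\mathbb R^d$ then causes only a second-order loss, and the rounded model can be realized exactly by a first-order chain. For the scalar example, we choose payoffs under which low surplus forces the process to remember $d-1$ separate streams of coin flips.

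We also apply the results to logit demand for a durable good, with a bounded density on a compact interval and no moment conditions. There we find the smallest average surplus in closed form. The gap has exact order $e^{-2\delta}$, so the limit is not reached at any finite radius (Theorem 3).

### 1.1 Related Literature

*Sensitivity analysis.* Christensen and Connault (2023) show that divergence-based bounds converge to nonparametric bounds as the radius grows. The perturbation set studied here is due to Chen (2025). Section 5.1 of that paper bounds the error of the inner transport problem, with constants that depend on the value function and the multipliers. Its December 2026 revision gives conditions under which the approximation error decays at least exponentially in $\delta$. Our contribution is the sharp exponent, under conditions on primitives alone, together with lower bounds on the error.

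*Regularized optimal transport.* Carlier, Pegon and Tamanini (2023) and Eckstein and Nutz (2024) obtain sharp rates for a given cost. Carlier, Malamut and Sylvestre (2025) treat weak transport with moment constraints. From Eckstein and Nutz we borrow the idea of quantizing an optimizer in the coordinates of Minty (1962) to get a second-order error. In our problem the monotone relation links two endogenous variables, and every change of the coupling feeds back through the Bellman equation. This is why a different dimension appears. The variable $g$ is a recursive multiplier in the spirit of Marcet and Marimon (2019).

*Information and memory.* Robustness to unknown information is studied by Bergemann and Morris (2016) and, for dynamic games with serially independent shocks, by Koh (2022). Bartl, Beiglböck and Pammer (2021) prove that Markov processes are dense among finite-horizon filtered processes. Theorem 1(i) is a stationary, quantitative relative of their result. Our scalar lower bound uses the principle that a state must carry the information shared by past and future (Shalizi and Crutchfield, 2001). Proposition 1 uses approximation by periodic paths (Parthasarathy, 1961).

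**Outline:** Section 2 sets up the problem. Section 3 gives the rate and its sharpness. Section 4 interprets the results, Section 5 treats durable goods, and Section 6 concludes. Appendix A contains the proofs.

**Notation:** $\Pi(\nu,\nu)$ is the set of couplings of $\nu$ with itself, singular ones included. We write $|\cdot|_p$ for the $p$-norm and $|\cdot|$ for the Euclidean norm. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. $\mathsf N$ is the standard normal distribution function. A prime on a state denotes next period.

## 2 Methodology

Section 2.1 recalls the perturbation set, Section 2.2 gives the leading example, and Section 2.3 defines the bounds and the set they will be compared with.

### 2.1 Definition of Perturbation Set

The latent state $\xi$ takes values in a Polish space $\Xi$ and has stationary distribution $\nu$. Given a reference $F_0\in\Pi(\nu,\nu)$ for $(\xi,\xi')$, let

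$$\mathcal F_\delta:=\{F\in\Pi(\nu,\nu): D_{KL}(F\|F_0)\le\delta\},\qquad \mathcal F_\infty:=\Pi(\nu,\nu).$$

For a structural parameter $\theta\in\Theta$, the vector of continuation values $W:\Xi\to\mathbb R^d$ solves

$$W(\xi)=\mathbb E_F\big[\Phi(\xi',W(\xi');\theta)\mid\xi\big],\tag{1}$$

where $\Phi$ maps the latent state and continuation values into current values. We usually suppress $\theta$.

### 2.2 Example

**Example 1 (Logit dynamic discrete choice).** There are finitely many observable states $x$, each with a finite set of one or more actions. Action $j$ pays $u_j(x,\xi)$ plus a mean-zero logit shock. It leads to state $x'$ with probability $F_j(x'|x)$, independently of the latent process. With the remaining probability the agent exits and receives zero. Label the states that can be reached by some transition $1,\dots,d$, and call the others *entry states*. Set

$$v_j(x,\xi,w):=u_j(x,\xi)+\beta\sum_{x'=1}^dF_j(x'|x)w_{x'},\qquad V_x(\xi,w):=\log\sum_je^{v_j(x,\xi,w)}.$$

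The Bellman equation is (1) with $\Phi=(V_1,\dots,V_d)$. The choice probabilities are $e^{v_j-V_x}$. *Consumer surplus*, in utility units, is the mean of $s=\sum_x\alpha_xV_x$ for given probability weights $\alpha$.

### 2.3 Framework and Hidden-State Models

Let $s(\xi,w)\in\mathbb R$ define the parameter of interest and $m(\xi,w)\in\mathbb R^{d_P}$ the moments. Write $M:=(s,m)$.

**Assumption 1.** There are $\beta\in(0,1)$ and $K\ge1$ such that, for all $\theta\in\Theta$:

(i) $\nu$ is atomless and $F_0$ is equivalent to $\nu\otimes\nu$. The function $\rho:=\log\frac{d(\nu\otimes\nu)}{dF_0}$ satisfies $|\rho(\xi,\xi')|\le\rho_0(\xi)+\rho_0(\xi')$, with $\bar\rho:=2\mathbb E_\nu\rho_0<\infty$.

(ii) $\Phi$ and $M$ are Borel in $\xi$ and differentiable in $w$. Moreover, $\mathbb E_\nu|\Phi(\xi,0)|_\infty^2\le K^2$ and $\mathbb E_\nu|M(\xi,0)|<\infty$.

(iii) $|\nabla_w\phi|_1\le\beta$ for each coordinate $\phi$ of $\Phi$, and $|\nabla_w\phi|_1\le K$ for each coordinate $\phi$ of $M$.

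(iv) $|\nabla_w\phi(\xi,w)-\nabla_w\phi(\xi,\tilde w)|_1\le K|w-\tilde w|_\infty$ for each coordinate $\phi$ of $\Phi$ or $M$.

Part (i) holds for stationary Gaussian AR(1) references, since $\rho$ is then quadratic. Parts (ii)–(iv) hold in Example 1 for surplus and choice probabilities if the payoffs have second moments bounded in $\theta$. Put $G:=K/(1-\beta)$. By contraction, (1) has a unique square-integrable solution $W_F$, and $\mathbb E|W_F|_\infty^2\le G^2$.

The attainable set and the lower bound with moment tolerance $\epsilon$ are

$$\mathcal A_\theta(\delta):=\{\mathbb E_\nu M(\xi,W_F(\xi)):F\in\mathcal F_\delta\},$$

$$\kappa(\delta,P,\epsilon):=\inf\{a_0:(a_0,p)\in\mathcal A_\theta(\delta),\ \theta\in\Theta,\ |p-P|_\infty\le\epsilon\}.$$

We omit $\epsilon$ when it is zero, and $P$ when there are no moment conditions. Replacing $s$ by $-s$ gives the upper bound.

**Remark 1.** A finite horizon with a stationary latent process is covered by including the date in $x$. A counterfactual Bellman equation is covered by stacking it with the factual one. Both increase $d$. We do not cover indicator moments, time-inhomogeneous transitions, or parameters that evaluate $W$ at a shifted latent state.

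We compare the KL ball with a much larger class.

**Definition 1.** A *hidden-state model* is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ on a standard Borel space, with a Borel map such that $\xi_t=\xi(X_t)\sim\nu$. Agents observe $X_t$. Continuation values are the square-integrable solution of $W(X_0)=\mathbb E[\Phi(\xi_1,W(X_1))\mid X_0]$.

Taking $X_t$ to be the history of latent states and signals gives any stationary process with marginal $\nu$ and any stationary advance information. Let $\bar{\mathcal A}_\theta$ be the set of vectors $\mathbb EM(\xi_0,W(X_0))$ over all hidden-state models. Define $\bar\kappa(P,\epsilon)$ from these sets as above.

**Lemma 1.** *Under Assumption 1, $\bar{\mathcal A}_\theta$ is convex and compact. It consists of the vectors $\mathbb EM(\xi,W)$ for random pairs $(\xi,W)$ with $\xi\sim\nu$, $\mathbb E|W|_\infty^2\le G^2$, and*

$$\mathbb E\psi(W)\le\mathbb E\psi(\Phi(\xi,W))\quad\text{for all convex Lipschitz }\psi.\tag{2}$$

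## 3 Convergence Rate

Section 3.1 bounds the error from using a finite radius. Section 3.2 shows that the exponent is sharp.

### 3.1 Approximation Error

Let $\delta_0:=\bar\rho+\log(d_P+2)$ and

$$\eta=\eta(\delta):=600\,d^{3/2}G^5\,e^{-2(\delta-\delta_0)/d}.$$

**Theorem 1.** *Under Assumption 1, the following holds for every $\delta\in[\delta_0,\infty)$.*

*(i) (Attainable set) For every $\theta$, $\mathcal A_\theta(\delta)\subseteq\bar{\mathcal A}_\theta$, and each point of $\bar{\mathcal A}_\theta$ is within sup-norm distance $\eta$ of a point of $\mathcal A_\theta(\delta)$. If $a+[-\eta,\eta]^{1+d_P}\subseteq\bar{\mathcal A}_\theta$, then $a\in\mathcal A_\theta(\delta)$.*

*(ii) (Approximate moments) For every $P$,*
$$\bar\kappa(P,\eta)\le\kappa(\delta,P,\eta)\le\bar\kappa(P)+\eta.$$

*(iii) (Exact moments) Let $\theta$ be fixed. Suppose that, for some $r>0$, every point of $P+[-r,r]^{d_P}$ is the moment vector of a hidden-state model. Then $\kappa(\infty,P)=\bar\kappa(P)$, and whenever $\eta\le r/2$,*
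$$0\le\kappa(\delta,P)-\kappa(\infty,P)\le(1+4KG/r)\,\eta.$$
*Without moment conditions, this holds with $r=\infty$.*

The latent state affects the constant through $\bar\rho$ and $K$, but it does not affect the exponent. Part (i) also says that the first-order Markov restriction loses its force as the radius grows. Every interior point of $\bar{\mathcal A}_\theta$ is matched exactly by a first-order chain at finite divergence from $F_0$. Part (ii) needs no constraint qualification. Part (iii) suits applications in which $\theta$ comes from a first stage.

### 3.2 Sharpness

Both examples below are instances of Example 1, with any $\beta\in(0,1)$. The parameter is consumer surplus, $\theta$ is fixed, and there are no moment conditions. The payoffs are bounded and smooth in $\xi$, with bounded derivatives. Write $f(t):=\log(1+e^t)$.

**Example 2 ($d$ latent variables).** Under the reference, $\xi\in\mathbb R^d$ consists of independent stationary Gaussian AR(1) processes with standard normal marginals. Let $y^{(i)}:=2\mathsf N(\xi^{(i)})-1$. State $i$ pays $y^{(i)}/\beta$ and leads to exit. There are $d$ equally weighted entry states. In the $i$-th, the agent either exits or pays $2y^{(i)}$ and moves to state $i$. Thus

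$$s=\frac1d\sum_{i=1}^df(\beta w_i-2y^{(i)}).$$

**Example 3 (One latent variable).** Let $d\ge2$ and $n:=d-1$. The reference is a scalar stationary Gaussian AR(1) process with standard normal marginal. Let $z:=\mathsf N(\xi)$.

- State 1 pays $\beta^{-n}\cos2\pi z$ and leads to exit.
- Each state $i\in\{2,\dots,n\}$ pays nothing and leads to state $i-1$.
- State $d$ pays $\beta^{-1}\cos\pi z$ and leads to exit.

There are two equally weighted entry states, and the agent may exit from either. In the first, she can instead pay $2\cos\pi z$ and move to state $n$, which is an order delivered after $n$ periods. In the second, she can instead move to state $d$ at no cost. Thus

$$s=\tfrac12f(\beta w_n-2\cos\pi z)+\tfrac12f(\beta w_d).$$

**Theorem 2.** *Let $n=d$ in Example 2 and $n=d-1$ in Example 3. There is an absolute constant $c>0$ such that, in both examples:*

*(i) (Information bound) Every $F\in\Pi(\nu,\nu)$ gives surplus at least $\kappa(\infty)+c\,e^{-2I_F(\xi;\xi')/n}$.*

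*(ii) (Exact rate) For a constant $C$ depending on $d$, $\beta$ and $F_0$, and all $\delta\ge0$,*
$$c\,e^{-2(\delta+\bar\rho)/n}\le\kappa(\delta)-\kappa(\infty)\le C\,e^{-2\delta/n}.$$

Example 2 shows that the exponent in Theorem 1 cannot be improved. Example 3 shows that slow convergence does not require a rich latent state.

The mechanism in Example 3 is as follows. The first option is worth least when the delivered payoff tracks the price paid, that is, when $\cos2\pi z_{t+n}=\cos\pi z_t$. This leaves two possible values for $z_{t+n}$. The second option is worth least when the choice between them is an unpredictable coin flip. The last $n$ values of $z$ then record $n$ independent streams of flips, and the future depends on all of them. A first-order chain must fit these records into one number, and pays for them in mutual information.

## 4 Interpreting the Results

This section draws out the consequences for choosing a radius and a grid, and compares the two ends of the interval.

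### 4.1 Radius and Grid

Under the conditions of Theorem 1(iii), accuracy $\epsilon$ is guaranteed by a radius of $\frac d2\log(1/\epsilon)+O(1)$. Example 3 needs $\frac{d-1}2\log(1/\epsilon)-O(1)$.

The obstruction is not only asymptotic. In Example 3 the gap is at least $ce^{-2}$ whenever $\delta+\bar\rho\le d-1$. With $\beta=1-1/d$, all payoffs are bounded by $e$ for every $d$.

Discretization faces the same obstruction. Suppose the transition depends on $\xi$ only through a partition into $N$ cells. Then $I_F(\xi;\xi')\le\log N$, so the error in Example 3 is at least $cN^{-2/(d-1)}$, however the cells are chosen.

### 4.2 The Upper Bound on Surplus

Let $\kappa^+(\delta)$ be the supremum of consumer surplus over $\mathcal F_\delta$.

**Proposition 1.** *Consider Example 1 with fixed $\theta$, no moment conditions, $\Xi=[0,1]^k$, and Assumption 1(i). Suppose that $|V_x(\xi,0)|\le K$ and that each $u_j(x,\cdot)$ is $K$-Lipschitz for the sup norm, where $K\ge1$. Then, for all $\delta\ge0$,*

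$$0\le\kappa^+(\infty)-\kappa^+(\delta)\le6G^2e^{-(\delta-\bar\rho)/(k+1)}.$$

This estimate is free of $d$, although we do not claim that its exponent is sharp. Surplus is highest under perfect foresight, and a small number of periodic paths approximates perfect foresight. Low surplus, in contrast, can require agents to remain uncertain. Applied to Example 3 in the coordinate $z$, Proposition 1 gives an error of $O(e^{-\delta/2})$ at the upper end. The error at the lower end has order $e^{-2\delta/(d-1)}$.

## 5 Application: Durable-Goods Demand

This section considers the stopping problem behind the car application of Chen (2025), which follows Gowrisankaran and Rysman (2012). The latent state is the inclusive value $\omega$ of buying, and a purchase ends the problem. Hence $d=1$ and

$$\Phi(\omega,w)=s(\omega,w)=\log(e^\omega+e^{\beta w}).$$

Let $\bar V(\omega)$ be the unique solution $v$ of $e^v=e^\omega+e^{\beta v}$. It is the value when $\omega$ never changes.

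**Theorem 3.** *Suppose that $\Xi$ is a compact interval, $\nu$ has a bounded density, Assumption 1(i) holds, and there are no moment conditions. Then $\kappa(\infty)=\mathbb E_\nu\bar V(\omega)$. Moreover, there are constants $0<c<C$ such that, for all $\delta\ge0$,*

$$c\,e^{-2\delta}\le\kappa(\delta)-\kappa(\infty)\le C\,e^{-2\delta}.$$

Perfect persistence is therefore the least favorable process for average surplus, and the rate in Theorem 1 is attained in a standard model. This does not conflict with the flat curves reported by Chen (2025). Those concern other parameters, use a finite grid, and impose a further constraint.

## 6 Conclusion

Under Assumption 1, the KL ball approximates all stationary information structures at rate $e^{-2\delta/d}$, where $d$ counts observable states. The exponent is sharp, and a smooth model with one latent variable can have exponent $2/(d-1)$. For smooth scalar models, the worst exponent therefore lies between $2/d$ and $2/(d-1)$. We leave its exact value open.

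## References

Bartl, D., Beiglböck, M., and Pammer, G. (2021). The Wasserstein space of stochastic processes. arXiv:2104.14245.

Bergemann, D. and Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11.

Carlier, G., Malamut, H., and Sylvestre, M. (2025). Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.

Carlier, G., Pegon, P., and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations* 62.

Chen, E. (2025). Robust structural estimation under misspecified latent-state dynamics. arXiv:2510.22347. Version of November 2025; revised December 2026.

Christensen, T. and Connault, B. (2023). Counterfactual sensitivity and robustness. *Econometrica* 91.

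Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1.

Eckstein, S. and Nutz, M. (2024). Convergence rates for regularized optimal transport via quantization. *Mathematics of Operations Research* 49.

Gowrisankaran, G. and Rysman, M. (2012). Dynamics of consumer demand for new durable goods. *Journal of Political Economy* 120.

Jacod, J. and Mémin, J. (1981). Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. *Séminaire de Probabilités XV*.

Koh, P. (2022). Estimating dynamic games with unknown information structure. arXiv:2205.03706.

Marcet, A. and Marimon, R. (2019). Recursive contracts. *Econometrica* 87.

Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

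Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois Journal of Mathematics* 5.

Shalizi, C. and Crutchfield, J. (2001). Computational mechanics: pattern and prediction, structure and simplicity. *Journal of Statistical Physics* 104.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

## A Proofs

For random vectors, write $\langle Y,Z\rangle:=\mathbb E[Y\cdot Z]$, $\|Y\|^2:=\langle Y,Y\rangle$ and $\|Y\|_*^2:=\mathbb E|Y|_\infty^2$. In dimension $d$ we have $\|Y\|_*\le\|Y\|\le\sqrt d\|Y\|_*$. Conditional expectations contract both norms.

### A.1 Supporting Lemmas

We use four known results.

- **(R1)** (Strassen, 1965.) If $Y,Z$ are integrable and $\mathbb E\psi(Y)\le\mathbb E\psi(Z)$ for all convex Lipschitz $\psi$, they can be coupled so that $\mathbb E[Z|Y]=Y$.
- **(R2)** (Jacod and Mémin, 1981.) Suppose laws on $\Xi\times\mathbb R^d$ with a common first marginal converge weakly. Then the integrals converge for every bounded Borel function that is continuous in its second argument.
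- **(R3)** (Dvoretzky, Wald and Wolfowitz, 1951.) Let $\nu$ be atomless. Take finitely many integrable functions $\phi_i$ and finitely many measurable $p_j\ge0$ with $\sum_jp_j=1$. There is a measurable partition $(E_j)$ with $\int_{E_j}\phi_i\,d\nu=\int p_j\phi_i\,d\nu$ for all $i,j$.
- **(R4)** (Shannon lower bound; see Cover and Thomas, 2006.) If $Y,Y'\in\mathbb R^k$ and $h(Y')$ is finite, then $\mathbb E|Y'-Y|^2\ge\frac k{2\pi e}\exp\big(\tfrac2k(h(Y')-I(Y;Y'))\big)$.

Under Assumption 1(i), $D_{KL}(F\|F_0)=I_F(\xi;\xi')+\mathbb E_F\rho$ for $F\in\Pi(\nu,\nu)$. Therefore

$$I_F(\xi;\xi')-\bar\rho\le D_{KL}(F\|F_0)\le I_F(\xi;\xi')+\bar\rho.\tag{3}$$

**Lemma 2 (Rounding).** *Let $Z\in\mathbb R^n$ satisfy $\|Z\|\le\sigma$ with $\sigma>0$, and let $H_0\ge0$. There is a finite-valued function $Q$ of $Z$ with $H(Q)\le H_0$ and $\|Z-\mathbb E[Z|Q]\|^2\le70\sigma^2e^{-2H_0/n}$.*

*Proof.* Put $\gamma^2:=70e^{-2H_0/n}$. If $\gamma\ge1$, take $Q$ constant. Otherwise let $\epsilon:=\sigma\gamma/\sqrt n$, and let $N$ be the nearest point of $\mathbb Z^n$ to $Z/\epsilon$. Then $|N|\le2|Z|/\epsilon$. Let $U$ be independent and uniform on $[-\frac12,\frac12]^n$. The Gaussian maximum-entropy bound gives

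$$H(N)=h(N+U)\le\tfrac n2\log\big(2\pi e(4\gamma^{-2}+\tfrac1{12})\big)\le\tfrac n2\log(70\gamma^{-2})=H_0.$$

For $Q:=N\mathbf 1\{|N|\le b\}$ we have $H(Q)\le H_0$ and

$$\|Z-\mathbb E[Z|Q]\|^2\le\|Z-\epsilon Q\|^2\le\sigma^2\gamma^2/4+\mathbb E\big[|Z|^2\mathbf 1\{|N|>b\}\big].$$

This is at most $\sigma^2\gamma^2$ for large $b$. ∎

A *regime model* is a random triple $(Q,\xi,Q')$ in which $\xi\sim\nu$ and the labels $Q,Q'$ have the same law on a finite set. Labels of probability zero are discarded. By contraction, there are unique vectors $w_q$ with

$$w_q=\mathbb E[\Phi(\xi,w_{Q'})\mid Q=q].\tag{4}$$

The *outcome* of the model is $\mathbb EM(\xi,w_{Q'})$, and its *entropy* is $H(Q)$.

**Lemma 3 (Markov realization).** *Under Assumption 1, the outcome of a regime model belongs to $\mathcal A_\theta(H(Q)+\bar\rho)$.*

*Proof.* Apply (R3) to the weights $\Pr(Q=q,Q'=q'\mid\xi)$. As integrands, use the constant 1 and all coordinates of the functions $\Phi(\cdot,w_q)$ and $M(\cdot,w_q)$. We obtain Borel maps $a,b$ from $\Xi$ to the labels such that, for each of these integrands $\phi$,

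$$\mathbb E_\nu\big[\phi(\xi)\mathbf 1\{a(\xi)=q,\ b(\xi)=q'\}\big]=\mathbb E\big[\phi(\xi)\mathbf 1\{Q=q,\ Q'=q'\}\big].$$

Let $p_q:=\Pr(Q=q)$, and define

$$\frac{dF}{d(\nu\otimes\nu)}(\xi,\xi'):=\frac{\mathbf 1\{a(\xi')=b(\xi)\}}{p_{b(\xi)}}.$$

Both $a(\xi)$ and $b(\xi)$ have law $p$. Hence $F\in\Pi(\nu,\nu)$ and $I_F(\xi;\xi')=H(Q)$. Given $\xi$, the next state has law $\nu$ conditioned on $\{a=b(\xi)\}$. By (4), $W_F(\xi)=w_{b(\xi)}$ solves (1), so $F$ has the same outcome. Now apply (3). ∎

### A.2 Proofs in Section 2

**Proof of Lemma 1.** In a hidden-state model, the second-moment bound follows from contraction, and (2) follows from Jensen's inequality and stationarity.

Conversely, let $\mu$ be the law of a pair $X=(\xi,W)$ as in the lemma. By (R1), we can draw $V'$ given $X$ so that $\mathbb E[V'|X]=W$ and $V'$ has the law of $\Phi(X)$. Then draw $X'$ from $\mu$ conditioned on $\Phi(X')=V'$. This defines a stationary chain whose continuation value is the coordinate $W$.

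The admissible laws $\mu$ form a convex, tight set, and the second-moment bound survives weak limits. The functions $M$, $\psi(w)$ and $\psi\circ\Phi$ are bounded in absolute value by an integrable function of $\xi$ plus a multiple of $|w|$. They are therefore uniformly integrable over this set. By (R2) and truncation, their integrals pass to weak limits. So the set is compact and $\mu\mapsto\int M\,d\mu$ is continuous on it. ∎

### A.3 Proofs in Section 3

#### A.3.1 Proof of Theorem 1

Fix $\theta$ and $\lambda\in\mathbb R^{1+d_P}$ with $|\lambda|_1=1$, and put $\ell:=\lambda\cdot M$. Consider a hidden-state model with stationary law $\mu$ and continuation values $W$. Let $T$ be its transition operator, with adjoint $T^*\phi(X_1)=\mathbb E[\phi(X_0)|X_1]$. Write $V:=\Phi(\xi,W)$, so that $W=TV$, and let $J:=D_w\Phi(\xi,W)$.

Assumption 1(iii) gives $|J^\top y|_1\le\beta|y|_1$. Hence there is a unique bounded solution $g$ of

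$$g=\nabla_w\ell(\xi,W)+J^\top T^*g,\tag{5}$$

and $|g|_1\le G$.

**Lemma 4 (Perturbation).** *Let $R$ be the operator of a $\mu$-reversible Markov kernel. Let $\tilde W$ be the continuation values when $T$ is replaced by $RT$. Then*

$$\mathbb E\ell(\xi,\tilde W)-\mathbb E\ell(\xi,W)\le\langle g,RW-W\rangle+\sqrt d\,G\,\|Rg-g\|\,\|RW-W\|+G^3\|RW-W\|^2.$$

*Proof.* Let $\Delta:=\tilde W-W$ and $\Delta_V:=\Phi(\xi,\tilde W)-V$. Then

$$\Delta=(RW-W)+RT\Delta_V,\qquad|\Delta_V|_\infty\le\beta|\Delta|_\infty.$$

It follows that $\|\Delta\|_*\le\|RW-W\|/(1-\beta)$. By (5) and the self-adjointness of $R$,

$$\begin{aligned}\langle\nabla_w\ell,\Delta\rangle&=\langle g,\Delta\rangle-\langle T^*g,J\Delta\rangle\\&=\langle g,RW-W\rangle+\langle Rg-g,T\Delta_V\rangle+\langle T^*g,\Delta_V-J\Delta\rangle.\end{aligned}$$

The second term is at most $\sqrt d\,\|Rg-g\|\,\|\Delta\|_*$. By Assumption 1(iv), the third term is at most $\frac12GK\|\Delta\|_*^2$, and the mean Taylor remainder of $\ell$ is at most $\frac12K\|\Delta\|_*^2$. Finally, $1/(1-\beta)\le G$ and $K(1+G)/(2(1-\beta)^2)\le G^3$. ∎

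**Lemma 5 (Coarsening an optimum).** *Suppose the model minimizes $\mathbb E\ell$ among hidden-state models, and all but at most $n\ge 1$ coordinates of $W-g$ are constant. For every $H_0\ge0$, there is a regime model with entropy at most $H_0$ whose outcome $b$ satisfies*

$$\lambda\cdot b\le\min_{a\in\bar{\mathcal A}_\theta}\lambda\cdot a+560\,d^{3/2}G^5e^{-2H_0/n}.$$

*Proof. Step 1: monotonicity.* For hidden states $x,y$, let

$$\Gamma(x,y):=(g(x)-g(y))\cdot(W(x)-W(y)).$$

For $t\in[0,1]$, define

$$R_t\phi(x):=\phi(x)+t\int\mathbf 1\{\Gamma(x,y)>0\}\,(\phi(y)-\phi(x))\,\mu(dy).$$

This is a reversible Markov operator because $\Gamma$ is symmetric. Both $\|R_tW-W\|$ and $\|R_tg-g\|$ are $O(t)$, and

$$\langle g,R_tW-W\rangle=-\frac t2\iint\max(\Gamma,0)\,d\mu\,d\mu.$$

If this integral were positive, Lemma 4 would contradict minimality for small $t$. Hence $\Gamma\le0$ almost everywhere under $\mu\otimes\mu$.

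*Step 2: rounding.* Let $Z:=W-g$, so that $\|Z\|\le2\sqrt d\,G$. Apply Lemma 2 to $n$ coordinates of $Z$ that include the nonconstant ones. Let $Q$ be the resulting function of the hidden state, and set $R:=\mathbb E[\,\cdot\mid Q]$. Then

$$\tau^2:=\|Z-RZ\|^2\le280\,dG^2e^{-2H_0/n}.$$

Integrating $\Gamma\le0$ over pairs in the same cell of $Q$ shows that $\langle g-Rg,W-RW\rangle\le0$. Therefore

$$\zeta:=\langle g,RW-W\rangle=-\langle g-Rg,W-RW\rangle\ge0.$$

Expanding the square gives

$$\tau^2=\|W-RW\|^2+\|g-Rg\|^2+2\zeta,$$

and all three terms are nonnegative. By Lemma 4, replacing $T$ by $RT$ raises $\mathbb E\ell$ by at most

$$\big(\tfrac12+\tfrac12\sqrt d\,G+G^3\big)\tau^2\le2\sqrt d\,G^3\tau^2.$$

*Step 3: the regime model.* The new continuation value $\tilde W=RT\Phi(\xi,\tilde W)$ is a function $w_Q$ of $Q$. With $(X_0,X_1)$ drawn from the original chain, its defining equation is (4) for the triple $(Q(X_0),\xi_1,Q(X_1))$. This regime model has outcome $\mathbb EM(\xi,\tilde W)$ and entropy at most $H_0$. ∎

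**Proof of Theorem 1.** Let $\mathcal B$ be the convex hull of the outcomes of regime models with entropy at most $\delta-\delta_0$. By Carathéodory's theorem, each point of $\mathcal B$ is a mixture of at most $d_P+2$ such outcomes. Mixing the corresponding models with disjoint label sets leaves each $w_q$ unchanged and gives entropy at most $\delta-\bar\rho$. By Lemma 3,

$$\mathcal B\subseteq\mathcal A_\theta(\delta)\subseteq\mathcal A_\theta(\infty)\subseteq\bar{\mathcal A}_\theta.$$

For each $\lambda$, a minimizing model exists by Lemma 1. Lemma 5 with $n=d$ then gives

$$\inf_{b\in\mathcal B}\lambda\cdot b\le\min_{a\in\bar{\mathcal A}_\theta}\lambda\cdot a+\tfrac{14}{15}\eta\qquad\text{whenever }|\lambda|_1=1.\tag{6}$$

(i) By separation, (6) puts every point of $\bar{\mathcal A}_\theta$ at distance at most $\frac{14}{15}\eta$ from $\mathcal B$. Next suppose that $a+[-\eta,\eta]^{1+d_P}\subseteq\bar{\mathcal A}_\theta$ but $a\notin\mathcal B$. Some $\lambda$ with $|\lambda|_1=1$ has $\lambda\cdot a\le\inf_{b\in\mathcal B}\lambda\cdot b$. By (6), the right side is at most $\lambda\cdot a-\eta+\frac{14}{15}\eta$, a contradiction.

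(ii) Apply (i) for each $\theta$.

(iii) By compactness, $(\bar\kappa(P),P)\in\bar{\mathcal A}_\theta$. Choose $(b_0,P+e)\in\mathcal B$ with $b_0\le\bar\kappa(P)+\eta$ and $|e|_\infty\le\eta$. Without moment conditions, this already gives the estimate.

Otherwise, let $p:=P-\frac r{2\eta}e$. Since $\eta\le r/2$, every point of $p+[-\eta,\eta]^{d_P}$ is the moment vector of a hidden-state model. The separation argument in (i), applied to the moment coordinates, gives a point $(b_1,p)\in\mathcal B$. Mix the two points, with weight $t:=2\eta/(r+2\eta)$ on the second. The mixture lies in $\mathcal B$ and has moments exactly $P$.

In every model, $|\mathbb Es(\xi,W)-\mathbb Es(\xi,0)|\le KG$. Hence $|b_1-b_0|\le2KG$, and

$$\bar\kappa(P)\le\kappa(\infty,P)\le\kappa(\delta,P)\le\bar\kappa(P)+\eta+4KG\eta/r.$$

Letting $\delta\to\infty$ gives $\kappa(\infty,P)=\bar\kappa(P)$. ∎

#### A.3.2 Proof of Theorem 2

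**Lemma 6.** *Let $Y,Z\in[-1,1]$ have the same law, and let $Y$ be measurable with respect to a $\sigma$-field $\mathcal H$. Then*

$$\mathbb Ef(\mathbb E[Z|\mathcal H]-2Y)\ge\mathbb Ef(-Y)+\tfrac1{12}\mathbb E(Z-Y)^2.$$

*If $U\in[-1,1]$ has mean zero, then $\mathbb Ef(U)\ge f(0)+\frac1{12}\mathbb EU^2$.*

*Proof.* By convexity at $-Y$, the left side of the first claim is at least $\mathbb Ef(-Y)+\mathbb E[f'(-Y)(Z-Y)]$. Since $f''\ge1/6$ on $[-1,1]$,

$$f(-Z)\ge f(-Y)-f'(-Y)(Z-Y)+\tfrac1{12}(Z-Y)^2.$$

Take expectations and use $\mathbb Ef(-Z)=\mathbb Ef(-Y)$. The second claim follows from the same expansion at zero. ∎

In both examples, the left inequality in part (ii) follows from part (i) and (3). The gap is bounded, so the right inequality needs proof only for large $\delta$.

**Example 2.** Here $\beta W_i=\mathbb E[y'^{(i)}|\xi]$. By Lemma 6, surplus is at least $\mathbb Ef(-y^{(1)})+\mathbb E|y'-y|^2/(12d)$. The coupling $\xi'=\xi$ attains $\mathbb Ef(-y^{(1)})$, which therefore equals $\kappa(\infty)$. Since $h(y')=d\log2$, (R4) gives part (i) with constant $1/(6\pi e)$. The right inequality in part (ii) is Theorem 1(iii).

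**Example 3.** Take any hidden-state model. Write

$$z_t:=\mathsf N(\xi_t),\qquad y_t:=\cos\pi z_t,\qquad\tilde y_t:=\cos2\pi z_t,\qquad\mathcal H_t:=\sigma(X_u:u\le t).$$

Each $z_t$ is uniform on $[0,1]$, and $y_t,\tilde y_t$ have the same law, with mean zero. Let $\Lambda(z):=\min(2z,2-2z)$ be the tent map. Its inverse branches are $S_+(z):=z/2$ and $S_-(z):=1-z/2$. Put $\sigma_t:=+1$ if $z_t\le1/2$ and $\sigma_t:=-1$ otherwise. Then

$$z_t=S_{\sigma_t}(\Lambda(z_t)),\qquad\tilde y_t=\cos\pi\Lambda(z_t),\qquad y_t=\sigma_t\cos\tfrac\pi2\Lambda(z_t).\tag{7}$$

In Steps 2–4, $C$ denotes absolute constants.

*Step 1: the limit and the right inequality.* The Bellman equation gives $\beta W_n(X_t)=\mathbb E[\tilde y_{t+n}|\mathcal H_t]$ and $\beta W_d(X_t)=\mathbb E[y_{t+1}|\mathcal H_t]$. Let $\kappa_*:=\frac12\mathbb Ef(-y_0)+\frac12f(0)$. By Lemma 6,

$$\mathbb E(\tilde y_t-y_{t-n})^2+\mathbb E\big(\mathbb E[y_t|\mathcal H_{t-1}]\big)^2\le24\epsilon^2,\qquad\text{where }\epsilon^2:=\mathbb Es-\kappa_*\ge0.\tag{8}$$

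To attain $\kappa_*$, take independent fair signs $\sigma_t$ and the stationary solution of $z_t=S_{\sigma_t}(z_{t-n})$. It exists because the branches are contractions, and its marginal is uniform. With $X_t=(z_{t-n+1},\dots,z_t)$, we get $\tilde y_{t+n}=y_t$ and $\mathbb E[y_{t+1}|X_t]=0$. So $\kappa_*=\bar\kappa$, which equals $\kappa(\infty)$ by Theorem 1(iii).

In this minimizer $W_d=0$. Also, $\Phi$ does not depend on $w_d$, so (5) gives the constant $g_d=\frac\beta2f'(0)$. Lemmas 5 and 3, with $H_0=\delta-\bar\rho$, give the right inequality in part (ii).

We now return to an arbitrary model. Fix an integer $L\ge1$ with $\epsilon\le2^{-L}$, if there is one.

*Step 2: the process nearly follows the tent map.* Let $e_t:=|\Lambda(z_t)-z_{t-n}|\le1$. For $a,b\in[0,1]$,

$$|\cos\pi a-\cos\pi b|=2\sin\tfrac{\pi(a+b)}2\,\sin\tfrac{\pi|a-b|}2\ge2\min(b,1-b)\,|a-b|.$$

Thus $e_t\le|\tilde y_t-y_{t-n}|/U$, where $U:=2\min(z_{t-n},1-z_{t-n})$ is uniform on $[0,1]$. By Hölder's inequality and (8),

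$$\mathbb Ee_t\le\mathbb Ee_t^{1/2}\le(24\epsilon^2)^{1/4}\big(\mathbb EU^{-2/3}\big)^{3/4}\le C2^{-L/2}.\tag{9}$$

*Step 3: the signs are nearly fair.* Let $\vartheta_t:=\mathbb E[\sigma_t|\mathcal H_{t-1}]$ and $a_t:=\cos\frac\pi2z_{t-n}$. The latter is $\mathcal H_{t-1}$-measurable. By (7), $|y_t-\sigma_ta_t|\le\frac\pi2e_t$. Conditioning on $\mathcal H_{t-1}$ and using (8) and (9) gives $\mathbb E[a_t|\vartheta_t|]\le C2^{-L/2}$.

Since $a_t\ge1-z_{t-n}$, we have $\Pr(a_t\le2^{-L/4})\le2^{-L/4}$. Splitting on this event yields $\mathbb E|\vartheta_t|\le C2^{-L/4}$. A sign with mean $\vartheta$ has entropy at least $\log2-\vartheta^2$. For the block $B:=(\sigma_t)_{-nL<t\le0}$, the chain rule therefore gives

$$H(B)\ge nL\big(\log2-C2^{-L/4}\big)\ge nL\log2-Cn.\tag{10}$$

*Step 4: the next $n$ states nearly determine the block.* For $-n<i\le0$, let

$$Y_i:=S_{\sigma_i}\circ S_{\sigma_{i-n}}\circ\dots\circ S_{\sigma_{i-(L-1)n}}(1/2).$$

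The $2^L$ possible compositions map $[0,1]$ onto the $2^L$ distinct dyadic intervals of length $2^{-L}$. So $Y_i$ is the midpoint of such an interval, and it determines its $L$ signs. Together, the $Y_i$ determine $B$.

Each branch contracts distances by $1/2$, and $|z_t-S_{\sigma_t}(z_{t-n})|=e_t/2$. Hence

$$|Y_i-\Lambda(z_{i+n})|\le e_{i+n}+\sum_{l=0}^{L-1}2^{-l-1}e_{i-ln}+2^{-L}.$$

By subadditivity of the square root and (9), $\mathbb E|Y_i-\Lambda(z_{i+n})|^{1/2}\le C2^{-L/2}$. The integer

$$N_i:=2^LY_i-\tfrac12-\lfloor2^L\Lambda(z_{i+n})\rfloor$$

therefore has $\mathbb E|N_i|^{1/2}\le C$. Gibbs' inequality gives

$$H(N_i)\le\mathbb E|N_i|^{1/2}+\log\sum_{j\in\mathbb Z}e^{-|j|^{1/2}}\le C.$$

The pair $(N_i,z_{i+n})$ determines $Y_i$, so $H(B\mid z_1,\dots,z_n)\le Cn$.

*Step 5: conclusion.* The block $B$ is $\mathcal H_0$-measurable. By the Markov property, data processing, (10) and Step 4,

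$$I(X_0;X_1)\ge I\big(B;(z_1,\dots,z_n)\big)\ge n(L\log2-C).$$

If $\epsilon=0$, this holds for every $L$, so $I(X_0;X_1)=\infty$. If $0<\epsilon\le1/2$, the largest admissible $L$ gives

$$2\epsilon>2^{-L}\ge\exp\big(-C-I(X_0;X_1)/n\big).$$

If $\epsilon>1/2$, then $\epsilon^2>1/4$. In all cases $\epsilon^2\ge c\,e^{-2I(X_0;X_1)/n}$ for an absolute $c>0$. Taking $X_t=\xi_t$ proves part (i). ∎

### A.4 Proofs in Section 4

**Proof of Proposition 1.** *Step 1: perfect foresight.* For a path $(\xi_0,\xi_1,\dots)$, let $\mathbf V$ be the bounded solution of

$$\mathbf V(\xi_0,\xi_1,\dots)=\Phi(\xi_0,\mathbf V(\xi_1,\xi_2,\dots)),$$

and put $\mathbf S(\xi_0,\xi_1,\dots):=s(\xi_0,\mathbf V(\xi_1,\xi_2,\dots))$. Between two paths, $\mathbf S$ and each coordinate of $\mathbf V$ differ by at most $K\sum_t\beta^t|\xi_t-\tilde\xi_t|_\infty$.

Fix $F\in\Pi(\nu,\nu)$ and its stationary chain. Let $\hat W(\xi_0):=\mathbb E[\mathbf V(\xi_1,\xi_2,\dots)|\xi_0]$. The maps $\Phi$ and $s$ are convex and nondecreasing in $w$. Jensen's inequality gives $\hat W\ge T\Phi(\xi,\hat W)$. Iterating this monotone contraction gives $\hat W\ge W_F$. A second use of Jensen's inequality shows that surplus under $F$ is at most $\mathbb E\mathbf S$.

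*Step 2: periodic paths.* For an integer $N\ge1$, divide $[0,1]^k$ into $N^k$ cubes of side $1/N$. Let $c=(c_0,\dots,c_{N-1})$ list the centers of the cubes containing $\xi_0,\dots,\xi_{N-1}$. Let $c^{(i)}$ be the periodic extension of this word, started at position $i$, and put $\bar{\mathbf S}(c):=N^{-1}\sum_i\mathbf S(c^{(i)})$. We have

$$|\mathbf S(\xi_i,\xi_{i+1},\dots)-\mathbf S(c^{(i)})|\le G/N+G\beta^{N-i}.$$

Averaging over $i$ and using stationarity gives $\mathbb E\bar{\mathbf S}(c)\ge\mathbb E\mathbf S-G^2/N$.

The cube frequencies of a word, together with $\bar{\mathbf S}(c)$, lie in an affine space of dimension $N^k$. By Carathéodory's theorem, we can replace the law of $c$ by one on at most $N^k+1$ words from its support, without changing the means of these quantities.

*Step 3: the regime model.* Draw $c$ from the new law, and draw $i$ independently and uniformly. Draw $\xi$ from $\nu$ conditioned on the cube of $c_i$. Set $Q:=(c,i)$ and $Q':=(c,i+1\bmod N)$. Then $\xi\sim\nu$, the two labels have the same law, and $H(Q)\le\log(2N^{k+1})$.

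By contraction in (4), $|w_{(c,i)}-\mathbf V(c^{(i)})|_\infty\le G/N$. The surplus of this model is therefore at least

$$\mathbb E\bar{\mathbf S}(c)-(K+\beta G)/N\ge\mathbb E\mathbf S-2G^2/N.$$

Take $N:=\lfloor(e^{\delta-\bar\rho}/2)^{1/(k+1)}\rfloor$. If $N\ge1$, then $N\ge e^{(\delta-\bar\rho)/(k+1)}/(2\sqrt2)$, and Lemma 3 gives the claim. If $N=0$, the claimed bound exceeds $2G$, while surplus always lies in $[-G,G]$. ∎

### A.5 Proofs in Section 5

**Proof of Theorem 3.** The right inequality follows from Theorem 1(iii) and the boundedness of the gap. Below, $c$ denotes positive constants that do not depend on $F$.

Let $v^*:=\bar V(\max\Xi)$. Each $\Phi(\omega,\cdot)$ maps $[0,v^*]$ into itself, so all values lie in this interval. On it, define

$$\chi(v):=e^v-\beta e^{\beta v},\qquad\Psi(v):=\int_0^v\frac{e^u}{\chi(u)}\,du,\qquad\mathcal L(\omega,w):=w-\Psi(w)+\Psi(\Phi(\omega,w)).$$

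The function $\chi$ and its derivative are bounded away from zero. The derivative of $\Psi$ is $1/(1-\beta e^{-(1-\beta)v})$, so $\Psi$ is strongly concave. Direct differentiation gives

$$\partial_w\mathcal L(\omega,w)=\beta e^{\beta w}\left(\frac1{\chi(\Phi(\omega,w))}-\frac1{\chi(w)}\right).$$

The map $w\mapsto w-\Phi(\omega,w)$ has slope at least $1-\beta$ and vanishes at $\bar V(\omega)$. So $\partial_w\mathcal L$ has the sign of $w-\bar V(\omega)$, and its absolute value is at least $c|w-\bar V(\omega)|$. Since $\mathcal L(\omega,\bar V(\omega))=\bar V(\omega)$,

$$\mathcal L(\omega,w)\ge\bar V(\omega)+c\,(w-\bar V(\omega))^2.$$

Let $(\omega_0,\omega_1)\sim F$, $W_t:=W_F(\omega_t)$ and $V_t:=\Phi(\omega_t,W_t)$. Then $W_0=\mathbb E[V_1|\omega_0]$. By stationarity and the strong concavity of $\Psi$,

$$\begin{aligned}\mathbb EV_0-\mathbb E\bar V(\omega_0)&=\mathbb E[\mathcal L(\omega_0,W_0)-\bar V(\omega_0)]+\mathbb E[\Psi(W_0)-\Psi(V_1)]\\&\ge c\,\|W_0-\bar V(\omega_0)\|^2+c\,\|V_1-W_0\|^2.\end{aligned}\tag{11}$$

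The coupling $\omega_1=\omega_0$ makes the left side zero. Hence $\kappa(\infty)=\mathbb E_\nu\bar V$.

By contraction, $|V_1-\bar V(\omega_1)|\le|W_1-\bar V(\omega_1)|$. Therefore

$$\|\bar V(\omega_1)-\bar V(\omega_0)\|\le2\|W_0-\bar V(\omega_0)\|+\|V_1-W_0\|.$$

The slope of $\bar V$ is $e^\omega/\chi(\bar V(\omega))\ge c$. So the left side of (11) is at least $c\,\mathbb E(\omega_1-\omega_0)^2$. A bounded density on a compact interval has finite differential entropy. By (R4) and (3), this last quantity is at least $c\,e^{-2\delta}$ for every $F\in\mathcal F_\delta$. ∎
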